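# MULTIPLIER-CORRECTED TEMPORAL DECOMPOSITION FOR LINEAR-QUADRATIC DYNAMIC OPTIMIZATION WITH AND WITHOUT ACTIVE-SET CONTROLLABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study overlapping temporal decomposition of discrete-time linear-quadratic problems with box constrained controls and uniformly bounded, strongly convex data. For $N$ periods and buffer size $\Omega$, Xu and Anitescu bounded the error in the optimal value by $O(N\rho^\Omega)$, assuming uniform controllability of the active sets along a homotopy of problems. We add one multiplier term at each interface. Under their hypotheses, the error for $n_0$ subintervals becomes $O(n_0\rho^{2\Omega})$. We then remove the hypotheses on active sets, for controllable time-invariant dynamics $(A,B)$ with a bounded, uniformly strictly feasible trajectory. If $A$ has no eigenvalue on the unit circle, the error is exponentially small for every bounded reference. Otherwise it is $O(n_0/\Omega)$. For single-input systems and their direct sums it is $O(n_0\Omega^{1-2r})$, where $r$ is the size of the smallest Jordan block of $A$ on the unit circle. For constant costs, a constant symmetric box, and a large enough bound on the reference, no method that adds up functions of the individual windows has a smaller worst-case order.

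**Key words.** optimal control, temporal decomposition, input constraints, sensitivity analysis, lower bounds

**AMS subject classifications.** 49N10, 49M27, 93B05, 90C31

## 1. Introduction.

Planning studies for power systems evaluate production cost models over years of hourly periods. A practical way to parallelize them is to cut the horizon into pieces, solve each piece with a buffer on both sides, discard the buffers, and add the remaining costs [2]. Xu and Anitescu [18] analyzed this method for the problem

$$J^*=\min\ \sum_{k=0}^{N-1}\big[(x_k-d_k)^\top Q_k(x_k-d_k)+u_k^\top R_ku_k\big]+(x_N-d_N)^\top Q_N(x_N-d_N)\tag{1.1a}$$

$$\text{s.t.}\quad x_{k+1}=A_kx_k+B_ku_k,\quad u_k\in\mathcal U_k,\quad x_0=x^0.\tag{1.1b}$$

Here $x_k\in\mathbb R^n$ is the state, $u_k\in\mathbb R^m$ is the control, $\mathcal U_k$ is a box, and $d_k$ is the reference, or demand.

Their main result [18, Theorem 3.11] bounds the error in $J^*$ by $CN\rho^\Omega$, where $\Omega$ is the buffer size and $\rho<1$. It requires the unsaturated controls to be uniformly controllable at the optimum. It also requires this at every point of a path joining each subproblem to the unknown exact one. The second condition is hard to check, and the experiment in [18] examines only the first.

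The underlying decay of sensitivity has since been extended to path constraints [19], nonlinear dynamics [10], evolution equations [8], linear programs [15], and graph-structured problems [13]. It is the basis of iterative overlapping methods [4, 11, 14, 20] and of regret bounds for predictive control [9]. To our knowledge, whenever this literature obtains horizon-independent rates with inequality constraints, it assumes uniform regularity of the active constraints on a neighborhood or along a path.

We ask how accurate a single pass of overlapping solves can be, and what remains true without such assumptions. We add to the method of [18] one inner product per interface. With $n_0$ subintervals and uniformly bounded, strongly convex data, we prove the following.

1. Under the hypotheses of [18], and with the same $\rho$, the error is at most $Cn_0\rho^{2\Omega}$ (Theorem 3.3). The exponent doubles, and the number of subintervals replaces the horizon length.

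2. Exponential accuracy also holds without the condition along the path. It suffices that, on the bounded optimal trajectory alone, the controls that keep a fixed distance from their bounds are uniformly controllable (Theorem 3.4).

3. Our main result, Theorem 3.7, assumes nothing about active sets. It covers controllable time-invariant dynamics with a bounded, uniformly strictly feasible trajectory. The error is exponentially small if $A$ has no eigenvalue of modulus one. Otherwise, let $r$ be the size of the *smallest* Jordan block of $A$ with such an eigenvalue. The error is then at most $Cn_0/\Omega$. It is at most $Cn_0\Omega^{1-2r}$ for a class that contains every collection of single-input units coupled through the cost. For constant costs, a constant symmetric box, and a large enough demand bound, the order $n_0\Omega^{1-2r}$ is a worst-case lower bound for *all* methods that add up functions of the individual windows.

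In results 2 and 3 the subproblems are solved with a free initial state, or are started on the known feasible trajectory. For general multi-input systems with $r\ge2$, our bounds place the exponent between $1$ and $2r-1$ but do not determine it.

Several of our tools are classical. The correction is an adjoint-weighted residual in the sense of [3], and result 1 combines it with a primal-dual decay estimate of the kind found in [11, 14]. Monotonicity of the product of state and adjoint differences goes back at least to Rockafellar [12]. We use it with the three-point identity for Bregman distances [5], Agmon's weights [1], and the hole-filling iteration of [7, 17]. The lower bound uses the elementary half of the duality for approximation by sums of functions of fewer variables [6]. The main new steps are Lemma 2.11, which extracts the exponent from the Jordan structure, and the matching construction in Proposition 3.6.

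Section 2 compares solutions of the optimality conditions on one interval. Section 3 defines the corrected decomposition and proves the upper and lower bounds. Section 4 works out three examples. Auxiliary proofs are in Appendix A.

## 2. Extremals of the box constrained problem.

We write $|\cdot|$ for the Euclidean norm and $[a,b]$ for an interval of integers. We denote the $k$th summand of (1.1a) by $\ell_k$.

*Assumption* 2.1. The matrices $Q_k,R_k$ are symmetric positive definite. The norms of $A_k,B_k,Q_k,R_k,Q_k^{-1},R_k^{-1},d_k,x^0$, and of all points of $\mathcal U_k$, are at most $K$.

This assumption is in force throughout. The letters $C,c$ denote positive constants that depend only on $K,n,m$, on the constants in the hypotheses at hand, and, for time-invariant dynamics, on $(A,B)$. They never depend on $N$, $n_0$, or $\Omega$.

### 2.1. Identities and a priori bounds.

**Definition 2.2.** *An extremal on $[a,b]$ is a sequence $z=(x,u,\lambda)$ such that, for $a\le k<b$,*

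$$x_{k+1}=A_kx_k+B_ku_k,\qquad u_k\in\mathcal U_k,\tag{2.1a}$$

$$\lambda_k=2Q_k(x_k-d_k)+A_k^\top\lambda_{k+1},\tag{2.1b}$$

$$\mu_k:=-2R_ku_k-B_k^\top\lambda_{k+1}\quad\text{satisfies}\quad\mu_k^\top(u-u_k)\le0\ \text{ for all }u\in\mathcal U_k.\tag{2.1c}$$

*It is $M$-bounded if $|x_k|,|\lambda_k|\le M$ on $[a,b]$.*

Consider (1.1) restricted to $[a,b]$, with terminal cost $(x_b-d_b)^\top Q_b(x_b-d_b)$ and with $x_a$ either prescribed or free. Its unique solution is characterized by (2.1), by $\lambda_b=2Q_b(x_b-d_b)$, and, in the free case, by $\lambda_a=0$. We write $z^*$ for the solution of (1.1).

**Lemma 2.3.** *Let $z$ be an extremal, let $z'=(x',u')$ satisfy (2.1a), and put $\xi=x'-x$, $v=u'-u$. Then*

$$\begin{aligned}D_k(z',z)&:=\ell_k(x'_k,u'_k)-\ell_k(x_k,u_k)-\lambda_k^\top\xi_k+\lambda_{k+1}^\top\xi_{k+1}\\&=\xi_k^\top Q_k\xi_k+v_k^\top R_kv_k-\mu_k^\top v_k\ \ge\ K^{-1}(|\xi_k|^2+|v_k|^2).\end{aligned}\tag{2.2}$$

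*For three extremals, $G_k=(\lambda'_k-\lambda_k)^\top(x''_k-x_k)$ satisfies*

$$G_k-G_{k+1}=D_k(z'',z)+D_k(z,z')-D_k(z'',z').\tag{2.3}$$

*Proof.* For (2.2), expand the quadratic $\ell_k$, substitute $\xi_{k+1}=A_k\xi_k+B_kv_k$, and use (2.1b)–(2.1c). For (2.3), insert the definition of $D_k$. The costs cancel, and the remaining terms are $G_k$ and $-G_{k+1}$. ∎

For two extremals we also write $\psi=\lambda'-\lambda$, and we call $g_k=\psi_k^\top\xi_k$ their *flux*. Taking $z''=z'$ in (2.3) gives

$$e_k:=g_k-g_{k+1}=D_k(z',z)+D_k(z,z')=2\xi_k^\top Q_k\xi_k+2v_k^\top R_kv_k+(\mu'_k-\mu_k)^\top v_k.\tag{2.4}$$

Because $\mathcal U_k$ is a box, each coordinate contributes a nonnegative amount to the last product. Thus the flux is nonincreasing. Moreover,

$$f_k:=\psi_k-A_k^\top\psi_{k+1}=2Q_k\xi_k,\qquad|f_k|^2+|\xi_k|^2+|v_k|^2\le Ce_k.\tag{2.5}$$

**Definition 2.4.** *Given a control sequence $u$, a column of $B_k$ is $\epsilon$-free if the corresponding component of $u_k$ is at distance at least $\epsilon$ from both of its bounds. Submatrices $\hat B_k$ of columns of $B_k$ are uniformly completely controllable (UCC) on $[a,b]$, with parameters $\lambda_C>0$ and $\tau$, if*

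$$\mathcal C_k=[\hat B_{k+\tau-1},\ A_{k+\tau-1}\hat B_{k+\tau-2},\ \dots,\ A_{k+\tau-1}\cdots A_{k+1}\hat B_k]$$

*satisfies $\mathcal C_k\mathcal C_k^\top\succeq\lambda_CI$ whenever $[k,k+\tau]\subset[a,b]$.*

**Lemma 2.5.** *If the $\hat B_j$ are UCC on $[k,k+\tau]$, then every sequence $\psi$ satisfies*

$$\max_{k\le j\le k+\tau}|\psi_j|\le C\sum_{j=k}^{k+\tau-1}\big(|\psi_j-A_j^\top\psi_{j+1}|+|\hat B_j^\top\psi_{j+1}|\big).$$

*Proof.* See Appendix A.1. ∎

The next assumption concerns one feasible trajectory, which need not be optimal.

*Assumption* 2.6. Problem (1.1) has a feasible trajectory $(\bar x,\bar u)$ with $|\bar x_k|\le K$ whose $\epsilon$-free columns are UCC on $[0,N]$, for some $\epsilon>0$.

For example, this holds with $\bar x=0$, $\bar u=0$ if $(A,B)$ is constant and controllable, $x^0=0$, and $[-\epsilon,\epsilon]^m\subset\mathcal U_k$.

**Proposition 2.7.** *Under Assumption 2.6 there is a constant $M$ with the following property. If $b-a\ge\tau$, then the solution on $[a,b]$, with $x_a$ free or with $x_a=\bar x_a$, is $M$-bounded.*

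*Proof.* See Appendix A.2. ∎

### 2.2. Exponential decay.

**Definition 2.8.** *An extremal is $(\epsilon,\gamma)$-regular on $[a,b]$ if its $\epsilon$-free columns $\hat B_k$ satisfy*

$$\gamma^2\sum_{k=a}^b|\eta_k|^2\le\sum_{k=a}^{b-1}\big(|\eta_k-A_k^\top\eta_{k+1}|^2+|\hat B_k^\top\eta_{k+1}|^2\big)\tag{2.6}$$

*for all sequences $\eta$ with $\eta_a=\eta_b=0$.*

There are two simple sufficient conditions.

- If the $\epsilon$-free columns are UCC and $b-a\ge\tau$, then (2.6) follows by squaring and summing the estimate of Lemma 2.5.
- If $A_k=A$ has no eigenvalue of modulus one, then *every* extremal is regular. Indeed, Parseval's identity gives (2.6), even without the second term, for $\gamma=\min_{|\zeta|=1}\sigma_{\min}(I-\zeta A^\top)>0$.

**Proposition 2.9.** *Let $z,z'$ be $M$-bounded extremals on $[a,b]=[t-\Omega,t+\Omega]$, and let $z$ be $(\epsilon,\gamma)$-regular there. Then*

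$$|x'_t-x_t|+|\lambda'_t-\lambda_t|\le C\exp(-\kappa\Omega),$$

*where $C$ and $\kappa>0$ depend only on $K,n,m,M,\epsilon,\gamma$.*

*Proof.* Let $j$ be an $\epsilon$-free component of $u_k$, so that $\mu_{k,j}=0$. If $\mu'_{k,j}\ne0$, then $u'_{k,j}$ is at a bound. In either case $\epsilon|\mu'_{k,j}|\le\mu'_{k,j}v_{k,j}\le e_k$. Since $|\mu'_k|\le C$, we get $|\mu'_{k,j}-\mu_{k,j}|^2\le Ce_k$. Now $B_k^\top\psi_{k+1}=-2R_kv_k-(\mu'_k-\mu_k)$, so (2.5) yields

$$|f_k|^2+|\hat B_k^\top\psi_{k+1}|^2\le Ce_k.\tag{2.7}$$

For $0<\kappa\le1$, let $w_k=\exp(\kappa\min\{k-a,b-k\})$ and

$$X=\sum_{k=a}^bw_k^2|\psi_k|^2,\qquad Y=\sum_{k=a}^{b-1}w_k^2e_k.$$

Apply (2.6) with $\eta_k=w_k\psi_k$ for $a<k<b$. The terms $k=a$ and $k=b-1$ on the right are bounded by $C$. For the other terms,

$$\eta_k-A_k^\top\eta_{k+1}=w_kf_k+(w_k-w_{k+1})A_k^\top\psi_{k+1},\qquad|w_k-w_{k+1}|\le2\kappa w_{k+1}.$$

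Hence (2.7) gives $X\le C(1+Y+\kappa^2X)$. On the other hand, summation by parts and (2.5) give

$$Y=w_a^2g_a-w_{b-1}^2g_b+\sum_{k=a+1}^{b-1}(w_k^2-w_{k-1}^2)g_k\le C+C\kappa(X+Y).$$

These constants do not depend on $\kappa$. For small $\kappa$ the two inequalities imply $X+Y\le C$. The terms with $k=t$ give the claim. ∎

### 2.3. Algebraic decay.

In this subsection $A_k=A$, $B_k=B$, and $A$ has an eigenvalue of modulus one. We call such eigenvalues and their Jordan blocks *unimodular*.

**Definition 2.10.** *Let $r$ be the smallest size of a unimodular Jordan block of $A$. The pair $(A,B)$ is aligned if there is a complex basis with the following two properties: $A$ is in upper triangular Jordan form, and, within each unimodular block, all rows of $B$ except the last vanish. We set $\nu=r$ if $(A,B)$ is aligned and $\nu=1$ otherwise.*

Every controllable single-input pair is aligned. To see this, let $B_\zeta$ be the component of $B$ in the generalized eigenspace of $\zeta$, which has some dimension $s$. The vectors $(A-\zeta I)^{s-1}B_\zeta,\dots,(A-\zeta I)B_\zeta,B_\zeta$ form the required basis of that space. Direct sums of aligned pairs are aligned. No block structure is required of $Q_k$ or $R_k$.

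The next lemma shows that an average of the flux is much smaller than the size of its two factors suggests.

**Lemma 2.11.** *There is $L_0$ such that, for each integer $L\ge L_0$, there are weights $\chi_0,\dots,\chi_{L-1}\ge0$ with sum one and the following property. Let $\psi_k,\xi_k$, $0\le k\le L$, satisfy $|\psi_k|\le2M$ and $\xi_{k+1}-A\xi_k\in\operatorname{range}B$. Put $f_k=\psi_k-A^\top\psi_{k+1}$. Then*

$$\Big|\sum_k\chi_k\psi_k^\top\xi_k\Big|\le C\big(\|f\|+L^{1/2-\nu}\big)\|\xi\|,\tag{2.8}$$

*where $\|\cdot\|$ is the $\ell^2$ norm over $0\le k<L$.*

*Proof.* Fix a nonzero smooth function $\chi\ge0$ supported in the real interval $[1/3,2/3]$, and take $\chi_k$ proportional to $\chi(k/L)$. For large $L$, the differences of $\chi_k$ of order $l\le n$ are bounded by $CL^{-1-l}$. If $\nu=1$, then (2.8) is the Cauchy–Schwarz inequality.

Now let $(A,B)$ be aligned. Express $\xi$ in the basis of Definition 2.10, and $\psi,f$ in the dual basis. The bilinear form $\psi^\top\xi$ splits over the Jordan blocks, so it suffices to treat one block. Let it have size $s$ and eigenvalue $\zeta$.

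Suppose first that $|\zeta|\ne1$. Solve $\psi_k=A^\top\psi_{k+1}+f_k$ backward from $L$ if $|\zeta|<1$, and forward from $0$ if $|\zeta|>1$. The convolution kernel decays exponentially. Hence the $\ell^2$ norm of $\psi$ on the support of the weights is at most $C(\|f\|+\exp(-cL))$, and (2.8) follows for this block.

Suppose next that $|\zeta|=1$, so that $s\ge r$. Rescale the basis vectors so that the block is $\zeta(I+Z)$, where $Z$ is the upper shift. Replace $\xi_k,\psi_k,f_k$ by $\zeta^{-k}\xi_k,\zeta^k\psi_k,\zeta^kf_k$. This changes neither the norms nor the products, and it reduces the problem to $\zeta=1$.

Write $\Delta y_k=y_{k+1}-y_k$ and $\nabla y_k=y_{k-1}-y_k$, so that $\nabla$ is the adjoint of $\Delta$. Denote components by superscripts, with $\psi^0=0$. Alignment and the definition of $f$ give

$$\xi^j=\Delta^{j-1}\xi^1,\qquad\nabla\psi^j_k=\psi^{j-1}_k+f^j_{k-1},\qquad1\le j\le s.\tag{2.9}$$

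We claim that

$$\|\psi^j\|\le CL^j\big(\|f\|+L^{1/2-s}\big).\tag{2.10}$$

Let $\pi_k=(I+Z^\top)^{L-k}\psi_L$. Then $\psi_k-\pi_k=\sum_{l=k}^{L-1}(I+Z^\top)^{l-k}f_l$. The entries in row $j$ of these matrices are $O(L^{j-1})$, so

$$|\psi^j_k-\pi^j_k|\le CL^{j-1/2}\|f\|.$$

In particular, $\pi^s$ is a polynomial in $k$ of degree less than $s$ that is bounded by $C(1+L^{s-1/2}\|f\|)$ at $k=0,\dots,L$. Lagrange interpolation at $s$ integers with spacing $\lfloor L/s\rfloor$ shows that its differences of order $q$ obey this bound multiplied by $CL^{-q}$. Since $\pi^j=\nabla^{s-j}\pi^s$, we obtain $|\psi^j_k|\le C(L^{j-s}+L^{j-1/2}\|f\|)$. This proves (2.10).

For large $L$ the weights vanish within $2n$ steps of both ends. Summation by parts therefore gives

$$\sum_k\chi_k\psi^j_k\xi^j_k=\sum_k\nabla^{j-1}(\chi\psi^j)_k\,\xi^1_k.$$

By (2.9), $\nabla^{j-1-l}\psi^j$ equals $\psi^{l+1}$ plus a fixed linear combination of shifts of components of $f$. The discrete Leibniz rule and (2.10) now give

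$$\|\nabla^{j-1}(\chi\psi^j)\|\le C\sum_{l=0}^{j-1}L^{-1-l}\big(\|\psi^{l+1}\|+\|f\|\big)\le C\big(\|f\|+L^{1/2-s}\big).$$

Summing over $j$ and using $s\ge r$ proves (2.8). ∎

**Proposition 2.12.** *Any three $M$-bounded extremals on $[t-\Omega,t+\Omega]$ satisfy*

$$|(\lambda'_t-\lambda_t)^\top(x''_t-x_t)|\le C\Omega^{1-2\nu}.$$

*Proof.* First consider two extremals. For integers $0\le s\le\Omega$, let

$$E(s)=\sum_{k=t-s}^{t+s-1}e_k=g_{t-s}-g_{t+s}.$$

This function is nondecreasing, and $0\le E\le8M^2$.

Let $L\ge L_0$ and $s+L\le\Omega$, and put $\delta=E(s+L)-E(s)$. Because the flux is nonincreasing, $g_{t-s}$ is at most any average of $g$ over $[t-s-L,t-s]$. Likewise, $g_{t+s}$ is at least any average over $[t+s,t+s+L]$. On both intervals $\|f\|^2+\|\xi\|^2\le C\delta$ by (2.5). Lemma 2.11 gives

$$E(s)\le C\big(\delta^{1/2}+L^{1/2-\nu}\big)\delta^{1/2}\le C_1\delta+CL^{1-2\nu}.$$

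Add $C_1E(s)$ to both sides and put $\theta=C_1/(1+C_1)<1$. Extend $E$ to real arguments by $E(s)=E(\lfloor s\rfloor)$. Then

$$E(s)\le\theta E(s')+C(s'-s)^{1-2\nu},\qquad0\le s<s'\le\Omega.\tag{2.11}$$

For $s'-s<L_0+1$, inequality (2.11) holds simply because $E$ is bounded.

Choose $\sigma\in(0,1)$ with $\theta\sigma^{1-2\nu}<1$, and iterate (2.11) along $s_j=\Omega(1-\sigma^j/2)$. Since $\theta^jE(s_j)\to0$,

$$E(\Omega/2)\le C\Omega^{1-2\nu}\sum_{j\ge0}(\theta\sigma^{1-2\nu})^j\le C\Omega^{1-2\nu}.\tag{2.12}$$

Now take three extremals and set $L=\lfloor\Omega/2\rfloor$. If $L<L_0$, the claim follows from boundedness. Otherwise, (2.12) holds for each of the three pairs. Apply Lemma 2.11 on $[t,t+L]$ with $\psi=\lambda'-\lambda$ and $\xi=x''-x$. By (2.5) and (2.12), an average of $G_k$ over this interval is $O(\Omega^{1-2\nu})$. By (2.3), (2.4), and (2.12), the total variation of $G_k$ on the interval is also $O(\Omega^{1-2\nu})$. The bound on $G_t$ follows. ∎

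## 3. A corrected temporal decomposition.

Let $N=n_0p$, $t_i=ip$, and $1\le\Omega<p$. As in [18], the subinterval $[t_{i-1},t_i]$ is embedded in the window

$$F_i=[t_{i-1}-\Omega,\,t_i+\Omega]\cap[0,N],\qquad i=1,\dots,n_0.$$

Consecutive windows overlap in $O_i=[t_i-\Omega,t_i+\Omega]$.

Let $z^i$ solve the problem on $F_i$, with $x^1_0=x^0$. The other initial conditions are specified in each theorem. Put

$$J_i=\sum_{k=t_{i-1}}^{t_i-1}\ell_k(x^i_k,u^i_k),$$

with the terminal cost added for $i=n_0$. The approximation studied in [18] is $\sum_iJ_i$.

**Definition 3.1.** *For $1\le i<n_0$, let $\hat z^i$ be either $z^i$ or the solution on $O_i$ with free initial state. The corrected value is*

$$\hat J=\sum_{i=1}^{n_0}J_i+\sum_{i=1}^{n_0-1}(\hat\lambda^i_{t_i})^\top\big(x^i_{t_i}-x^{i+1}_{t_i}\big).\tag{3.1}$$

*We measure the errors in the value and in the trajectory together by*

$$\operatorname{Err}=|\hat J-J^*|+\sum_{i=1}^{n_0}\sum_{k=t_{i-1}}^{t_i-1}\big(|x^i_k-x^*_k|^2+|u^i_k-u^*_k|^2\big).$$

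The first choice of $\hat z^i$ needs no additional solve. With the second choice, which we call the *local version*, both neighbors can compute $\hat z^i$ from their own data. Then $\hat J$ is a sum of $n_0$ independently computed numbers.

### 3.1. Upper bounds.

Define

$$\omega_i=\max\big\{|(\lambda'_{t_i}-\lambda^*_{t_i})^\top(x''_{t_i}-x^*_{t_i})|:\ z',z''\in\{z^i,z^{i+1},\hat z^i\}\big\}.$$

**Proposition 3.2.** $\operatorname{Err}\le(4+2K)\sum_{i=1}^{n_0-1}\omega_i$.

*Proof.* Let $\xi_N=x^{n_0}_N-x^*_N$ and

$$\mathcal D=\sum_{i=1}^{n_0}\sum_{k=t_{i-1}}^{t_i-1}D_k(z^i,z^*)+\xi_N^\top Q_N\xi_N\ \ge0.$$

Sum the definition of $D_k$ over each subinterval. There is no boundary term at $0$, because $x_0^1=x_0^*$. The boundary term at $N$ cancels, because the terminal costs differ by $(\lambda^*_N)^\top\xi_N+\xi_N^\top Q_N\xi_N$. Hence

$$\sum_iJ_i-J^*=\mathcal D+\sum_{i<n_0}(\lambda^*_{t_i})^\top(x^{i+1}_{t_i}-x^i_{t_i}),$$

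and therefore

$$\hat J-J^*=\mathcal D+\sum_{i<n_0}(\hat\lambda^i_{t_i}-\lambda^*_{t_i})^\top(x^i_{t_i}-x^{i+1}_{t_i}).$$

The last sum is at most $2\sum_i\omega_i$ in absolute value.

Let $g^i$ be the flux of $z^*$ and $z^i$. We have $g^1_0=0$ and $g^{n_0}_N=2\xi_N^\top Q_N\xi_N$. Thus (2.4) gives

$$\mathcal D\le\sum_{i<n_0}(g^{i+1}_{t_i}-g^i_{t_i})\le2\sum_i\omega_i.$$

Finally, (2.2) bounds the trajectory error by $K\mathcal D$. ∎

We first work in the setting of [18]. There the problem on $F_i=[a,b]$ starts from an arbitrary bounded guess. Its initial state and terminal reference are moved linearly in $s\in[0,1]$, which gives solutions $z(s)$ with $z(0)=z^i$ and $z(1)=z^*|_{F_i}$ [18, Proposition 3.3].

Besides boundedness of the data, [18, Theorem 3.11] assumes that the columns of the inactive controls are UCC, with common parameters, for $z^*$ and for every $z(s)$. Under these hypotheses, [18, Proposition 3.6 and (3.12)–(3.13)] show that the derivatives in $s$ satisfy

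$$|\dot x_k(s)|+|\dot u_k(s)|\le C(\rho^{k-a}+\rho^{b-k}),\qquad a\le k<b,\tag{3.2}$$

where $\rho<1$ is the rate in that theorem.

**Theorem 3.3.** *Under the hypotheses of [18, Theorem 3.11], with the same subproblems, with $\hat z^i=z^i$, and with $\Omega\ge\tau$,*

$$\operatorname{Err}\le Cn_0\rho^{2\Omega}.$$

*Proof.* Fix an interface $t_i$ and one of the windows $F_i,F_{i+1}$. The solution of a strictly convex quadratic program is continuous and piecewise affine under the above change of data. By (2.1b), so is $\lambda(s)$.

At an interior point of an affine piece, we have $\dot\lambda_k-A_k^\top\dot\lambda_{k+1}=2Q_k\dot x_k$. Controls that are inactive at $s$ remain inactive nearby. Their columns $\hat B_k$ therefore satisfy $|\hat B_k^\top\dot\lambda_{k+1}|\le C|\dot u_k|$, by (2.1c).

For $t_i\le k<t_i+\tau$, the right side of (3.2) is at most $C\rho^\Omega$. Lemma 2.5 then gives $|\dot\lambda_{t_i}|\le C\rho^\Omega$. Integrating over $s$ shows that both factors in $\omega_i$ are $O(\rho^\Omega)$. Proposition 3.2 completes the proof. ∎

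In the remaining upper bounds, each problem on $F_i=[a,b]$ with $i\ge2$ has $x_a$ free or $x_a=\bar x_a$. Either choice of $\hat z^i$ is allowed.

**Theorem 3.4.** *Let Assumptions 2.1 and 2.6 hold, and let $\Omega\ge\tau$. Suppose that, for each $i<n_0$, at least one of $z^*,z^i,z^{i+1},\hat z^i$ is $(\epsilon,\gamma)$-regular on $O_i$. Then, for some $\kappa>0$ independent of $N,n_0,\Omega$,*

$$\operatorname{Err}\le Cn_0\exp(-2\kappa\Omega).$$

*Proof.* All four extremals are $M$-bounded by Proposition 2.7. By Proposition 2.9, their states and adjoints at $t_i$ lie within $C\exp(-\kappa\Omega)$ of those of the regular one. Thus $\omega_i\le C\exp(-2\kappa\Omega)$, and Proposition 3.2 applies. ∎

In particular, suppose that $x^*$ is bounded and that the $\epsilon$-free columns of $u^*$ are UCC. (Boundedness is derived from controllability of the optimal active set in [18, Corollary 2.15].) Then both hypotheses of Theorem 3.4 hold with $\bar x=x^*$, and free initial states can be used. No condition along a path is needed, although the margin $\epsilon$ is a requirement that [18] does not make. The regularity hypothesis can alternatively be checked on the computed solutions $z^i$.

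### 3.2. A lower bound and the main theorem.

A *local estimator* is any function of the reference of the form

$$\Phi(d)=\sum_{i=1}^{n_0}\Phi_i(d|_{F_i}).$$

The functions $\Phi_i$ are arbitrary and may depend on all the other data. The approximation of [18] with fixed guesses is a local estimator. So is the local version of (3.1).

For the lower bound we use the following setting.

**(L)** The data $A,B,Q,R,\mathcal U$ are constant in time, and $x^0=0$. The pair $(A,B)$ is controllable, and $A$ has a unimodular eigenvalue. The box $\mathcal U=-\mathcal U$ has nonempty interior.

Assumption 2.6 then holds with $\bar x=0$. Let $\mathbf u(\lambda)$ be the minimizer of $u^\top Ru+\lambda^\top Bu$ over $\mathcal U$, so that (2.1c) reads $u_k=\mathbf u(\lambda_{k+1})$. For $n_0\ge5$, put

$$\mathcal I=\{3,6,9,\dots\}\cap[1,n_0-2],\qquad a_i=t_i-\Omega-1,\qquad b_i=t_i+\Omega+1.$$

Then $|\mathcal I|\ge n_0/7$, and no window contains both $a_i$ and $b_i$.

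**Lemma 3.5.** *In setting (L), for all sufficiently large $\Omega$ and all $p>\Omega$, the intervals $[a_i-n,b_i+n]$, $i\in\mathcal I$, are disjoint subsets of $[1,N-1]$. Moreover, there is a reference $d^\circ$ with $|d^\circ_k|\le C$ whose solution $(x,u,\lambda)$ satisfies, for $i\in\mathcal I$,*

(i) *$\mathbf u(\lambda_{k+1}+w)=u_k$ for $a_i\le k<b_i$ and $|w|\le1$;*

(ii) *$u_k\in\frac12\mathcal U$, and hence $\mu_k=0$, for $a_i-n\le k<a_i$ and for $b_i\le k<b_i+n$.*

*Proof.* See Appendix A.3. ∎

**Proposition 3.6.** *In setting (L) there are $m_0,c,\Omega_0>0$, depending only on $A,B,Q,R,\mathcal U$, with the following property. If $n_0\ge5$ and $\Omega_0\le\Omega<p$, then every local estimator satisfies*

$$\sup_{\max_k|d_k|\le m_0}|\Phi(d)-J^*(d)|\ge c\,n_0\,\Omega^{1-2r}.$$

*Proof.* Take a unimodular Jordan block of size $r$, with eigenvalue $\zeta$. Let $h$ be its last basis vector and $w$ the corresponding dual basis vector. Then

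$$A^\top w=\zeta w,\qquad w^\top h=1,\qquad|A^kh|\le C(1+k)^{r-1}.$$

Take real or imaginary parts of $\zeta^{a_i-k}w$ and $A^{k-a_i}h$, and rescale. This gives real sequences on $[a_i,b_i]$ with

$$\psi_k=A^\top\psi_{k+1},\quad|\psi_k|\le1,\quad\xi_{k+1}=A\xi_k,\quad|\xi_k|\le C\Omega^{r-1},\quad\psi_k^\top\xi_k=1.$$

By controllability, $\xi$ extends to a trajectory $(\xi^i,v^i)$ of the dynamics with the following properties. It vanishes outside $(a_i-n,b_i+n)$, except for the control at $a_i-n$. Its controls are nonzero only at the times in Lemma 3.5(ii). Finally,

$$|v^i_k|\le C\Omega^{r-1},\qquad\sum_k\big[(\xi^i_k)^\top Q\xi^i_k+(v^i_k)^\top Rv^i_k\big]\le C_1\Omega^{2r-1}.\tag{3.3}$$

For signs $s,s'\in\{-1,1\}^{\mathcal I}$, let $d(s,s')$ agree with $d^\circ$ except that

$$d_{a_i}=d^\circ_{a_i}+\tfrac12s_iQ^{-1}\psi_{a_i},\qquad d_{b_i}=d^\circ_{b_i}-\tfrac12s'_iQ^{-1}\psi_{b_i}.$$

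These references are bounded by a constant $m_0$. Let $\Gamma(d)$ be the cost, for the reference $d$, of the fixed trajectory $(x,u)$ of Lemma 3.5.

*Equal signs.* Replace $\lambda_k$ by $\lambda_k+s_i\psi_k$ for $a_i<k\le b_i$. The new sequence satisfies (2.1b) for $d(s,s)$, and it satisfies (2.1c) by property (i). The terminal condition is unchanged. Thus $(x,u)$ remains optimal, and

$$J^*(d(s,s))=\Gamma(d(s,s)).\tag{3.4}$$

*Opposite signs.* Put $\eta=1/(C_1\Omega^{2r-1})$ and consider the trajectory

$$(x,u)+\eta\sum_{i\in\mathcal I}s_i(\xi^i,v^i).$$

It is feasible for large $\Omega$, by (ii) and because $\eta|v^i_k|\le C\Omega^{-r}$. We have $\mu_k^\top v^i_k=0$ for all $k$. For the reference $d^\circ$, (2.2) and (3.3) therefore show that the $i$th perturbation raises the cost by at most $\eta^2C_1\Omega^{2r-1}=\eta$.

Passing from $d^\circ$ to $d(s,-s)$ adds to this increment the amount

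$$-\eta\big(\psi_{a_i}^\top\xi_{a_i}+\psi_{b_i}^\top\xi_{b_i}\big)=-2\eta.$$

The perturbations have disjoint supports, so

$$J^*(d(s,-s))\le\Gamma(d(s,-s))-|\mathcal I|\eta.\tag{3.5}$$

Now choose $s$ uniformly at random. No window contains both $a_i$ and $b_i$, so the restrictions of $d(s,s)$ and $d(s,-s)$ to any window have the same distribution. Hence $\Phi$ has the same mean in the two cases. So does $\Gamma$, which is a sum of functions of single entries $d_k$.

By (3.4) and (3.5), the two means of $J^*-\Phi$ differ by at least $|\mathcal I|\eta$. Consequently one of these references has error at least $|\mathcal I|\eta/2$. ∎

We can now state the main result. It makes no assumption on the active set of any optimization problem.

**Theorem 3.7.** *Let $A_k=A$ and $B_k=B$, let Assumptions 2.1 and 2.6 hold, and let $\tau\le\Omega<p$. Initialize the subproblems as in Theorem 3.4.*

(a) *If $A$ has no unimodular eigenvalue, then $\operatorname{Err}\le Cn_0\exp(-2\kappa\Omega)$ for some $\kappa>0$ independent of $N,n_0,\Omega$.*

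(b) *If $A$ has a unimodular eigenvalue, then $\operatorname{Err}\le Cn_0/\Omega$. If in addition $(A,B)$ is aligned, then*

$$\operatorname{Err}\le Cn_0\,\Omega^{1-2r}.$$

(c) *In setting (L), fix a reference bound that is at least $m_0$, and let $n_0\ge5$ and $\Omega\ge\Omega_0$. Then no local estimator has worst-case error below $cn_0\Omega^{1-2r}$. If $(A,B)$ is aligned or $r=1$, the best worst-case error of a local estimator is therefore $\Theta(n_0\Omega^{1-2r})$, and the local version of (3.1) attains this order.*

*Proof.* In case (a), every extremal is regular, as noted after Definition 2.8, so Theorem 3.4 applies. In case (b), Propositions 2.7 and 2.12 give $\omega_i\le C\Omega^{1-2\nu}$, and Proposition 3.2 gives both bounds. Part (c) combines (b) with Proposition 3.6. ∎

In (a) and (b), the costs and the boxes may vary with time. For constant data with $(A,B)$ controllable, a symmetric box with nonempty interior, and $x^0=0$, the theorem gives an exact criterion. *Exponential accuracy on every bounded class of references is attainable by a local estimator if and only if $A$ has no eigenvalue on the unit circle.*

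## 4. Examples.

### 4.1. Ramp constrained generators.

The production cost model in [18, section 4] has $x_{k+1}=x_k+u_k$ and $|u_k|\le U$. After completing the square in the cost, it is of the form (1.1) with $r=1$. Take $x^0=0$. By Theorem 3.7(c), the best worst-case error over a sufficiently large bounded class of demands is $\Theta(n_0/\Omega)$.

The exponential decay observed in [18] therefore depends on the demand. Theorem 3.4 guarantees such decay whenever the optimal ramp stays a fixed distance from its limits at least once in every $\tau$ periods.

Suppose instead that each of several units has a bound on the $r_j$th difference of its output, and that the units are coupled through $Q$. The system is a direct sum of chains of integrators, so it is aligned. The best worst-case error is $\Theta(n_0\Omega^{1-2\min_jr_j})$. The unit of lowest order determines the rate.

### 4.2. Alignment cannot be omitted.

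Let $A=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, so that $r=2$. With the single input $B=(0,1)^\top$, the best worst-case error is $\Theta(n_0\Omega^{-3})$.

Now take $B=Q=R=I$ and $\mathcal U=[-1,1]^2$. In Appendix A.3 choose $\lambda^\circ=(0,3)^\top$, which gives $u^\circ=(0,-1)^\top$. In the proof of Proposition 3.6, use

$$\psi_k=\xi_k=(0,1)^\top\ \text{ on }[a_i,b_i],\qquad v_k=(-1,0)^\top\ \text{ for }a_i\le k<b_i.$$

Property (i) holds for $w=\pm\psi_k$, which is all that the proof needs. On these intervals the first components of $u_k$ and $\mu_k$ vanish. The perturbation is therefore feasible, and $\mu_k^\top v_k=0$.

The sum in (3.3) is now $O(\Omega)$, so the proof gives the lower bound $cn_0/\Omega$. Together with Theorem 3.7(b), this shows that the second actuator changes the rate from $\Omega^{-3}$ to $\Omega^{-1}$.

### 4.3. The exponent cannot be more than doubled.

Take $A=B=Q=R=1$, $x^0=0$, $\mathcal U=[-3,3]$, and $|d_k|\le1$. Solve the subproblems with free initial states. Without the bounds, solutions satisfy

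$$3x_k-x_{k-1}-x_{k+1}=d_k$$

at interior times. The maximum principle gives $|x_k|\le1$, so the bounds are never active.

Differences of solutions satisfy the homogeneous equation. Their exact decay rate is $\rho_*=\exp(-\alpha)$, where $2\cosh\alpha=3$. Since also $\psi_k=-2(\xi_k-\xi_{k-1})$, Proposition 3.2 gives $\operatorname{Err}\le Cn_0\rho_*^{2\Omega}$.

On the other hand, $J^*(d)=\sum_{k=0}^Nd_k^2-\sum_{j,k=1}^NW_{jk}d_jd_k$, where $W$ is the symmetric Green's matrix

$$W_{jk}=\frac{\sinh(j\alpha)\cosh((N+\frac12-k)\alpha)}{\sinh\alpha\,\cosh((N+\frac12)\alpha)}\ge c\rho_*^{k-j},\qquad1\le j\le k\le N.$$

Let $n_0\ge5$. Put $d_{a_i}=s_i$ and $d_{b_i}=\pm s_i$ for $i\in\mathcal I$, and $d_k=0$ otherwise. For random signs $s$, the two means of $J^*$ differ by $4\sum_iW_{a_ib_i}$. As in Proposition 3.6, every local estimator has worst-case error at least $cn_0\rho_*^{2\Omega}$. The value error thus has the order of the square of the sensitivity, and no local estimator improves on this.

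## 5. Conclusions.

One multiplier term per interface doubles the exponent in the error bound of [18] and removes its dependence on the length of the subintervals. The condition along a path of active sets can be replaced by a condition, with a margin, on one trajectory.

For controllable time-invariant dynamics with a bounded, uniformly strictly feasible trajectory, no condition on active sets is needed to obtain a rate. The rate is exponential when $A$ has no eigenvalue on the unit circle. Otherwise, for aligned systems, it is $\Omega^{1-2r}$ per interface. In setting (L), with a large enough reference bound, this rate is optimal among local estimators.

Two questions remain open. The first is the exact exponent for systems that are not aligned and have $r\ge2$. The second is the best constant $\kappa$ in Theorem 3.7(a). State constraints and integer variables are outside our analysis.

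## Appendix A. Proofs of auxiliary results in sections 2 and 3.

### A.1. Proof of Lemma 2.5.

Let $\Sigma$ denote the sum on the right side. Let $\pi$ solve $\pi_j=A_j^\top\pi_{j+1}$ with $\pi_{k+\tau}=\psi_{k+\tau}$. Backward recursion gives $|\psi_j-\pi_j|\le C\Sigma$, and hence $|\hat B_j^\top\pi_{j+1}|\le C\Sigma$.

The vectors $\hat B_j^\top\pi_{j+1}$ are the blocks of $\mathcal C_k^\top\psi_{k+\tau}$. Therefore $|\psi_{k+\tau}|\le C\Sigma$. The same bound follows for each $\pi_j$ and each $\psi_j$.

### A.2. Proof of Proposition 2.7.

Let $H_k=\lambda_k^\top(x_k-\bar x_k)$. Either initial condition gives $H_a=0$. The terminal condition gives

$$H_b=2(x_b-d_b)^\top Q_b(x_b-\bar x_b)\ge-C.$$

By (2.1),

$$H_k-H_{k+1}=2(x_k-d_k)^\top Q_k(x_k-\bar x_k)+(2R_ku_k+\mu_k)^\top(u_k-\bar u_k).$$

Each product $\mu_{k,j}(u_{k,j}-\bar u_{k,j})$ is nonnegative. It is at least $\epsilon|\mu_{k,j}|$ if component $j$ is $\epsilon$-free for $\bar u$. Let $\bar B_k$ denote these $\epsilon$-free columns. Since the controls are bounded and $Q_k\succeq K^{-1}I$,

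$$H_k-H_{k+1}\ge|x_k|+\epsilon|\bar B_k^\top\lambda_{k+1}|-C.\tag{A.1}$$

Put $y_k=\max_{k\le j\le k+\tau}(|x_j|+|\lambda_j|)$. Sum (A.1) over $\tau$ steps, and use Lemma 2.5 together with (2.1a)–(2.1b). This gives

$$H_k-H_{k+\tau}\ge cy_k-C,\qquad a\le k\le b-\tau.\tag{A.2}$$

If $H_{k+\tau}\ge H_k$, then (A.2) bounds $y_k$, and so $|H_k|,|H_{k+\tau}|\le C'$. In all cases, therefore,

$$H_{k+\tau}\le\max\{H_k,C'\},\qquad H_k\ge\min\{H_{k+\tau},-C'\}.$$

By (A.1) and the boundary values, $H$ is bounded above at the first $\tau$ indices and bounded below at the last $\tau$ indices. Forward and backward induction give $|H_k|\le C$ on $[a,b]$. Then (A.2) bounds every $y_k$.

### A.3. Proof of Lemma 3.5.

*Saturated controls.* Choose a vector that is not orthogonal to any nonzero column of $B$, and let $\lambda^\circ$ be a large multiple of it. For $|\lambda-\lambda^\circ|\le1$, the components of $\mathbf u(\lambda)$ belonging to nonzero columns lie at fixed bounds. The remaining components minimize a function that does not involve $\lambda$. Thus $\mathbf u(\lambda)$ equals a constant $u^\circ$ on this ball. By symmetry, it equals $-u^\circ$ on the opposite ball.

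Choose a power of two $q$ such that $-1$ is not an eigenvalue of $A^q$. This is possible because each eigenvalue of $A$ excludes at most one power of two. Put $\sigma_k=(-1)^{\lfloor k/q\rfloor}$. The recursion $y_{k+1}=Ay_k+\sigma_kBu^\circ$ has a solution with $y_{k+q}=-y_k$, because $I+A^q$ is invertible. This solution takes finitely many values.

*Small controls.* Call $u$ *mild* if $u\in\frac12\mathcal U$ and $Ru\in\operatorname{range}B^\top$. A mild control equals $\mathbf u(\lambda)$ for some bounded $\lambda$ with $B^\top\lambda=-2Ru$. The control $R^{-1}B^\top w$ is mild for all small $w$. The matrix $\tilde B=BR^{-1}B^\top$ has the same range as $B$, so $(A,\tilde B)$ is controllable.

Split the state space into the stable, unimodular, and unstable subspaces of $A$, with subscripts $\mathrm s,\mathrm c,\mathrm u$. The unimodular component can be steered between $0$ and any given point, in either direction, by arbitrarily small controls. This is classical [16], and we recall the reason.

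The controllability Gramians of $(A_{\mathrm c},\tilde B_{\mathrm c})$ increase with the horizon. Suppose that their smallest eigenvalues stay bounded. By compactness there is then a unit vector $w$ with $\sum_j|\tilde B_{\mathrm c}^\top(A_{\mathrm c}^\top)^jw|^2<\infty$. Controllability forces $(A_{\mathrm c}^\top)^jw\to0$, which is impossible for a unimodular spectrum. Hence the minimum-norm steering controls tend to zero as the horizon grows. The same argument applies to the time-reversed system.

Fix $T\ge n$ such that $T$ mild controls suffice to steer the unimodular component from $0$ to that of any $y_k$, and also back.

*The trajectory.* Let $\Omega\ge2T+4$. The intervals $[a_i-T,b_i+T]$, $i\in\mathcal I$, are then disjoint and lie in $(3p/2,N)$. Define the controls for $k\ge n$ as follows.

- On $[a_i-T,a_i)$, use mild controls that take the unimodular component from $0$ to that of $y_{a_i}$.
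- On $[a_i,b_i)$, put $u_k=\sigma_ku^\circ$.
- On $[b_i,b_i+T)$, use mild controls that return the unimodular component to $0$.
- Elsewhere, put $u_k=0$.

The sequence

$$x_{\mathrm u,k}=-\sum_{j=k}^{N-1}A_{\mathrm u}^{k-1-j}B_{\mathrm u}u_j$$

is a uniformly bounded solution of the unstable part of the dynamics. Since $u_j=0$ for $n\le j\le3p/2$, we have $|x_{\mathrm u,n}|\le C\exp(-c\Omega)$.

For large $\Omega$, mild controls on $[0,n)$ therefore steer $0$ to the state with this unstable component and with zero stable and unimodular components. Afterward the stable component is bounded because the controls are bounded. The unimodular component is bounded by construction. Hence $|x_k|\le C$ on $[0,N]$.

*The reference.* Put $\lambda_{k+1}=\sigma_k\lambda^\circ$ for $a_i\le k<b_i$. At all other times the control is mild, and we choose a bounded $\lambda_{k+1}$ with $B^\top\lambda_{k+1}=-2Ru_k$. With $\lambda_0=\lambda_{N+1}=0$, define

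$$d^\circ_k=x_k-\tfrac12Q^{-1}(\lambda_k-A^\top\lambda_{k+1}),\qquad0\le k\le N.$$

This reference is uniformly bounded. Conditions (2.1) and the terminal condition hold, so $(x,u,\lambda)$ is its solution. Properties (i) and (ii) hold by construction.
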